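# A Short Proof of the Last-iterate Bound for Hedge against Best Response in Two-player Zero-sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a square zero-sum game whose Nash equilibrium is unique and interior, in which one player runs Hedge with a small constant learning rate $\eta$ and the other best responds. A theorem of Guo and Mu states that, after $O(\eta^{-2})$ stages, the Hedge player's strategy is within $C\eta$ of the equilibrium strategy in Kullback-Leibler divergence, for an explicit constant $C$. We prove this theorem, with its constants, from three elementary inequalities and one induction. The reason it holds is that exploitability grows linearly near the equilibrium, while the divergence grows only quadratically. Under the same conditions, the proof gives the stronger bound $O(\eta^2)$, and a short supplement reduces the number of stages to $O(\eta^{-1})$. The implied constants depend on the game.

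**Key Words:** Last-iterate convergence, Hedge algorithm, Best response, Sharp minimum

## 1 Introduction

Nash equilibrium (NE) is the basic solution concept for two-player zero-sum games, and repeated play of a learning algorithm is a standard way to approximate it. For the Hedge algorithm [5], the classical guarantee concerns time averages [6]. The strategies actually played may behave quite differently: when both players run Hedge, they can drift toward the boundary of the simplex [1]. Optimistic variants restore last-iterate convergence when both players adopt them [3, 11].

A different remedy is to break the symmetry, so that one player runs Hedge and the other best responds. Guo, Mu and Yang [9] showed that this system is eventually periodic for a class of rational games with a unique interior NE. Guo and Mu [8, Theorem 1] then stated a quantitative bound. For an $n\times n$ game with a unique interior NE, payoff range $\delta$ and a nonsingularity condition, and for small $\eta$, the Kullback-Leibler (KL) divergence is at most $C\eta$ after $8\ln n/(\delta^2\eta^2)$ stages.

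The text of [8] available to us does not print a proof, and we know of no other. The closest written argument is [9, Theorem 3.1], which shows that the divergence stays bounded. It applies Hoeffding's lemma and represents a polyhedron of nearly optimal strategies by its vertices. It then proves separately that this polyhedron avoids the boundary of the simplex, and follows the excursions of the trajectory.

Our proof needs no Hoeffding lemma, vertices, matrix inverses or excursions. The simplification comes from aiming at a stronger bound. A strategy with exploitability $O(\eta)$ has divergence $O(\eta^2)$, so for small $\eta$ the constant $C$ never has to be computed. We measure distance by relative error, which makes both halves of this observation immediate and removes the separate treatment of the boundary.

The ingredients have well-known origins. The KL potential and its one-stage estimate go back to Freund and Schapire [6], and were used for this system in [9]. Linear growth around a minimizer is called sharpness [2], and was exploited for matrix games in [7, 11]. The alternative "either the potential drops or it is already small" is standard for Euclidean subgradient methods; see Johnstone and Moulin [10, Theorem 1] and the refinement in [4]. Our contribution is to combine these ideas into a short proof for the KL divergence. None of the cited results is used in the proof.

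**Paper Organization:** Section 2 fixes notation. Section 3 states the theorem, proves it in full in Section 3.1, and then improves the number of stages. Section 4, which the proof does not need, computes the constants and treats two examples. Section 5 concludes.

## 2 Preliminary

### 2.1 Zero-sum game

Let $A=(a_{ij})$ be a real $n\times n$ matrix with $n\ge2$, and put $\delta=\max a_{ij}-\min a_{ij}$. Player X chooses $\mathbf x$ in the probability simplex $\Delta$ to maximize $\mathbf x^TA\mathbf y$, and Player Y chooses $\mathbf y\in\Delta$ to minimize it. A pair $(\mathbf x^*,\mathbf y^*)$ of mutual best responses is an NE, and $v=(\mathbf x^*)^TA\mathbf y^*$ is the value.

An NE is *interior* if both strategies have full support. Every action is then a best response, so
$$A^T\mathbf x^*=v\mathbf 1,\qquad A\mathbf y^*=v\mathbf 1. \tag{1}$$

### 2.2 Hedge algorithm

With learning rate $\eta>0$, Hedge starts from the uniform strategy $\mathbf x_1$ and updates by
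$$x_{i,t+1}=\frac{x_{i,t}\exp(\eta (A\mathbf y_t)_i)}{\sum_k x_{k,t}\exp(\eta (A\mathbf y_t)_k)}. \tag{2}$$
Its progress is measured by
$$D_t=D_{KL}(\mathbf x^*\|\mathbf x_t)=\sum_i x_i^*\ln\frac{x_i^*}{x_{i,t}}\ \ge 0 .$$
Since $\mathbf x_1$ is uniform, $D_1\le\ln n$.

We use $\ln w\le w-1$ and two bounds that follow directly from the power series:
$$e^z\le1+z+z^2\quad(|z|\le1),\qquad \ln(1+z)\ge z-z^2\quad(|z|\le\tfrac12).$$

## 3 The Last-iterate Bound for the Hedge-myopic System

The assumptions of [8] are as follows.

**Assumption 1:** The game has exactly one NE $(\mathbf x^*,\mathbf y^*)$, and it is interior. (In particular, $\delta>0$.)

**Assumption 2:** For each $k$, the matrix $A_k$, formed from $A^T$ by deleting row $k$ and appending a row of ones, is invertible.

Assumption 2 serves here only to define the constant of [8],
$$C=2\lambda_m n^{3/2}\delta^2+\delta,\qquad \lambda_m=\max_k\|A_k^{-1}\|_2 .$$

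In the *Hedge-myopic system*, Player X follows (2), and $\mathbf y_t$ is any minimizer of $\mathbf x_t^TA\mathbf y$ over $\Delta$, pure or mixed. Define
$$\|\mathbf u\|=\max_i\frac{|u_i|}{x_i^*},\qquad g(\mathbf u)=-\min_j\,(A^T\mathbf u)_j,\qquad \kappa=\min\Big\{g(\mathbf u):\sum_iu_i=0,\ \|\mathbf u\|=1\Big\}.$$
The minimum exists by compactness, and $\kappa$ depends only on $A$. By (1), for every $\mathbf x\in\Delta$,
$$g(\mathbf x-\mathbf x^*)=v-\min_{\mathbf y\in\Delta}\mathbf x^TA\mathbf y, \tag{3}$$
which is the exploitability of $\mathbf x$.

**Theorem 1.** *Under Assumption 1, we have $0<\kappa\le\delta$. If $0<\eta\le\kappa/(4\delta^2)$, the Hedge-myopic system satisfies*
$$D_t\le\frac{5\delta^4}{\kappa^2}\,\eta^2\qquad\text{for all } t\ge\frac{\ln n}{\delta^2\eta^2}. \tag{4}$$
*In particular, under Assumptions 1 and 2, if $0<\eta\le\kappa^2/(5\delta^3)$, then*
$$D_t\le\delta\eta\le C\eta\qquad\text{for all } t\ge\frac{8\ln n}{\delta^2\eta^2}. \tag{5}$$

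**Remark.** Statement (5) is Theorem 1 of [8], with a specific threshold in place of "sufficiently small".

### 3.1 Proof of Theorem 1

*Step 1: exploitability is at least linear.* Let $\sum_iu_i=0$ and $\|\mathbf u\|=1$. Then $\mathbf x=\mathbf x^*+\mathbf u$ is a strategy different from $\mathbf x^*$. If $g(\mathbf u)\le0$, then (1) and (3) would make $(\mathbf x,\mathbf y^*)$ a second NE. So $g(\mathbf u)>0$, and (3) also gives $g(\mathbf u)\le\delta$. Hence $0<\kappa\le\delta$. Since $g$ is positively homogeneous,
$$g(\mathbf x-\mathbf x^*)\ge\kappa\|\mathbf x-\mathbf x^*\|\qquad\text{for all }\mathbf x\in\Delta. \tag{6}$$

*Step 2: the divergence is at most quadratic.* Suppose $\|\mathbf x_t-\mathbf x^*\|\le\frac12$, and write $x_{i,t}=x_i^*(1+z_i)$. Then $|z_i|\le\frac12$ and $\sum_ix_i^*z_i=0$, so
$$D_t=-\sum_ix_i^*\ln(1+z_i)\le\sum_ix_i^*z_i^2\le\|\mathbf x_t-\mathbf x^*\|^2. \tag{7}$$

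*Step 3: one stage of play.* Put $\mathbf b=A\mathbf y_t-v\mathbf 1$ and $g_t=g(\mathbf x_t-\mathbf x^*)\ge0$. We have $(\mathbf x^*)^T\mathbf b=0$ by (1), $\mathbf x_t^T\mathbf b=-g_t$ by (3), and $|\eta b_i|\le\eta\delta\le1$. The update (2) is unchanged when $A\mathbf y_t$ is replaced by $\mathbf b$. Therefore
$$D_{t+1}-D_t=\ln\sum_ix_{i,t}e^{\eta b_i}\le\sum_ix_{i,t}\,(\eta b_i+\eta^2b_i^2)\le-\eta g_t+\eta^2\delta^2. \tag{8}$$

*Step 4: induction.* Put $r=2\eta\delta^2/\kappa\le\frac12$ and $B=r^2+\eta^2\delta^2$. If $g_t\ge2\eta\delta^2$, then (8) gives $D_{t+1}\le D_t-\eta^2\delta^2$. Otherwise (6) gives $\|\mathbf x_t-\mathbf x^*\|\le r$, so $D_t\le r^2$ by (7) and $D_{t+1}\le B$ by (8). Starting from $D_1\le\ln n$, induction yields
$$D_t\le\max\{\ln n-(t-1)\eta^2\delta^2,\ B\}.$$
For $t\ge\ln n/(\delta^2\eta^2)$, the first entry is at most $\eta^2\delta^2\le B$. As $\kappa\le\delta$, we have $B\le5\delta^4\eta^2/\kappa^2$, which proves (4).

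Finally, $\eta\le\kappa^2/(5\delta^3)$ implies both $\eta\le\kappa/(4\delta^2)$ and $5\delta^4\eta^2/\kappa^2\le\delta\eta$. This proves (5). ∎

### 3.2 A faster rate

Guo and Mu ask whether their rate can be improved. The same three inequalities show that it can.

**Theorem 2.** *Under Assumption 1, if $0<\eta\le\kappa/(4\delta^2)$, the Hedge-myopic system satisfies*
$$D_t\le\frac{5\delta^4}{\kappa^2}\,\eta^2\qquad\text{for all } t\ge1+\frac{4(\ln n+\sqrt{\ln n})}{\kappa\eta}.$$

*Proof.* Keep $r$ and $B$ from Step 4. Put $m_t=\min\{\sqrt{D_t},\frac12\}$ and $\psi(s)=s+\sqrt s$. By (6) and (7), $g_t\ge\kappa m_t$.

If $D_t<r^2$, then $D_{t+1}\le B$ by (8). If $D_t\ge r^2$, then $m_t\ge r$. Since $\eta^2\delta^2=\eta\kappa r/2$, inequality (8) then gives $D_{t+1}-D_t\le-\eta\kappa m_t/2$. The function $\psi$ is concave and $\psi'(D_t)\ge1/(2m_t)$, so in this case
$$\psi(D_{t+1})\le\psi(D_t)+\psi'(D_t)(D_{t+1}-D_t)\le\psi(D_t)-\eta\kappa/4 .$$
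Because $\psi$ is increasing, induction gives
$$\psi(D_t)\le\max\{\psi(\ln n)-(t-1)\eta\kappa/4,\ \psi(B)\}.$$
For the stated $t$, the first entry is nonpositive, so $D_t\le B$. ∎

**Remark.** The equality in (8) shows that $D_t\ge D_1-(t-1)\eta\delta$. Thus order $1/\eta$ stages are necessary whenever $\mathbf x^*$ is not uniform.

## 4 Explicit Constants and Examples

We first express $\kappa$ through the matrices $A_k$, using the vertex viewpoint of [9]. This also shows that the bound $C\eta$ holds on the whole range $\eta\le\kappa/(4\delta^2)$.

**Proposition 3.** *Under Assumptions 1 and 2, let $\mathbf u^k=A_k^{-1}(-1,\dots,-1,0)^T$. Then*
$$\kappa=\frac1{\max_k\|\mathbf u^k\|}\ \ge\ \frac{\min_ix_i^*}{\lambda_m\sqrt n}.$$
*Moreover, $D_t\le(\lambda_mn\delta^2+\delta)\eta\le C\eta$ whenever $0<\eta\le\kappa/(4\delta^2)$ and $t\ge\ln n/(\delta^2\eta^2)$.*

*Proof.* Let $P=\{\mathbf u:\sum_iu_i=0,\ g(\mathbf u)\le1\}$. By homogeneity, $\max_P\|\mathbf u\|=1/\kappa$. So $P$ is a polytope in an $(n-1)$-dimensional space, defined by the $n$ inequalities $(A^T\mathbf u)_j\ge-1$.

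At a vertex at least $n-1$ of these inequalities are tight, so every vertex is some $\mathbf u^k$. Conversely, (1) gives $(\mathbf u^k)^TA\mathbf y^*=0$, which forces $(A^T\mathbf u^k)_k>0$, so $\mathbf u^k\in P$. Every norm attains its maximum over $P$ at a vertex, and $\|\mathbf u^k\|_2\le\lambda_m\sqrt n$. This gives the claims about $\kappa$, and also $\|\mathbf x_t-\mathbf x^*\|_2\le\lambda_m\sqrt n\,g_t$.

In the second case of Step 4, where $g_t<2\eta\delta^2$, inequality (7) now gives
$$D_t\le\sum_ix_i^*z_i^2\le\tfrac12\|\mathbf x_t-\mathbf x^*\|_1\le\tfrac12\lambda_mn\,g_t\le\lambda_mn\delta^2\eta .$$
The induction therefore also works with $B=\lambda_mn\delta^2\eta+\eta^2\delta^2$, and $\eta^2\delta^2\le\delta\eta$. ∎

We apply these results to the two games simulated in [8]. The first is
$$A=\begin{pmatrix}2&-1\\-1&1\end{pmatrix},\qquad \mathbf x^*=(\tfrac25,\tfrac35),\qquad\delta=3,\qquad\kappa=\tfrac45 .$$
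For $\eta=10^{-3}$, Theorem 2 gives $D_t\le6.4\times10^{-4}$ from stage $7630$ onward. The bound of [8] is about $4.2\times10^{-2}$, after about $6.2\times10^5$ stages.

This game also shows that the order $\eta^2$ cannot be improved. Let $s_t=\ln(x_{1,t}/x_{2,t})-\ln\frac23$. A pure best response changes $s_t$ by $3\eta$ or $-2\eta$, so $\max\{|s_t|,|s_{t+1}|\}\ge\eta$. Also $D_t=f(s_t)$, where $f(s)=\ln(\frac25e^s+\frac35)-\frac25s$ is convex and equals $\frac3{25}s^2+O(s^3)$ near $0$. With pure best responses, therefore, $\max\{D_t,D_{t+1}\}\ge\frac3{25}\eta^2-O(\eta^3)$ for every $t$.

The second game is
$$A=\begin{pmatrix}2&-1&-3\\-1&-2&2\\-2&0&1\end{pmatrix},\qquad\mathbf x^*=(\tfrac38,\tfrac1{24},\tfrac7{12}),\qquad\delta=5 .$$
Here $\mathbf u^1=(\frac13,\frac13,-\frac23)$, $\mathbf u^2=(0,-1,1)$ and $\mathbf u^3=(-\frac37,\frac57,-\frac27)$, with norms $8$, $24$ and $\frac{120}7$. So $\kappa=\frac1{24}$, and Theorem 2 applies for $\eta\le\frac1{2400}$.

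## 5 Conclusion and Future Work

For games with a unique interior NE and a small constant learning rate, the bound of Guo and Mu follows from comparing linear exploitability with quadratic divergence. The same comparison gives divergence $O(\eta^2)$ after $O(1/\eta)$ stages, and neither order can be improved in general.

Our results concern Player X's strategy at a fixed learning rate, and we have not analyzed the halving schedule of [8]. If $\mathbf x^*$ lies on the boundary, the divergence need not be quadratic near it, so Step 2 would have to be replaced. That case and games with several equilibria are natural next questions.

## References

[1] James P. Bailey and Georgios Piliouras. Multiplicative weights update in zero-sum games. In *Proceedings of the 2018 ACM Conference on Economics and Computation*, pages 321–338, 2018.

[2] James V. Burke and Michael C. Ferris. Weak sharp minima in mathematical programming. *SIAM Journal on Control and Optimization*, 31(5):1340–1359, 1993.

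[3] Constantinos Daskalakis and Ioannis Panageas. Last-iterate convergence: Zero-sum games and constrained min-max optimization. *arXiv:1807.04252*, 2018.

[4] Nicholas Dwork, Charles Tsao, Jorge Balbás, Cody Coleman, and John M. Pauly. Bounds on the distance of subgradient trajectories to the optimal set. *arXiv:2611.31773*, 2026.

[5] Yoav Freund and Robert E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

[6] Yoav Freund and Robert E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29:79–103, 1999.

[7] Andrew Gilpin, Javier Peña, and Tuomas Sandholm. First-order algorithm with $O(\ln(1/\epsilon))$ convergence for $\epsilon$-equilibrium in two-person zero-sum games. *Mathematical Programming*, 133:279–298, 2012.

[8] Xinxiang Guo and Yifen Mu. DTHBR: An asymmetric NE-solving paradigm with last-iterate convergence for two-player zero-sum games.

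[9] Xinxiang Guo, Yifen Mu, and Xiaoguang Yang. Periodicity in Hedge-myopic system and an asymmetric NE-solving paradigm for two-player zero-sum games. *arXiv:2403.04336*, 2024.

[10] Patrick R. Johnstone and Pierre Moulin. Faster subgradient methods for functions with Hölderian growth. *arXiv:1704.00196*, 2017.

[11] Chen-Yu Wei, Chung-Wei Lee, Mengxiao Zhang, and Haipeng Luo. Linear last-iterate convergence in constrained saddle-point optimization. *arXiv:2006.09517*, 2020.
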